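# The Price of Unpredictability in Multi-Modal Broadcast Erasure Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding across the modes of a non-ergodic broadcast erasure channel increases the rate when the changes in statistics are announced in advance. We ask how much rate is lost when they are not. We consider $K$ statistically identical receivers with independent erasures, ACK/NACK feedback, common randomness, and equal rates. Any finite sequence of modes may occur, including complete blockage. The *price of unpredictability* is the smallest factor within which a single scheme can approach the symmetric capacity of every mode sequence. For two users, we show that the price is exactly $7/6$. We also give it in closed form when the erasure probabilities outside blockage lie in a known interval. For $K$ users, we show that the price is $\ln\ln K+O(1)$. The converses allow the transmitter to know the current mode, while our schemes use no mode information. Finally, we determine the trade-off between exploiting a correct forecast and surviving a wrong one, exactly for two users and asymptotically for many users.

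**Index Terms:** Multi-modal channels, broadcast erasure channels, feedback communications, competitive analysis, inter-modal coding.

## I. Introduction

Movable antennas, reconfigurable surfaces, and satellite trajectories produce channels whose statistics change according to a plan. Vahid and Lin [1] model such channels by the multi-modal broadcast packet erasure channel (BPEC), in which the erasure probability is piecewise constant and its evolution is known beforehand. They show that *inter-modal* coding outperforms separate coding within each mode. The transmitter builds up side-information during a weak mode and converts it into multi-cast packets during a later strong mode.

This strategy carries a risk. If the strong mode is late, is weaker than announced, or is replaced by blockage, the accumulated side-information may be worthless. Two things are therefore combined in the reported gain: the ability to code across modes, and the knowledge of which modes will come. We separate them by asking: *what fraction of the capacity can be guaranteed without knowing the future modes?*

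More specifically, the transmitter serves $K$ statistically identical users at a common rate. It receives ACK/NACK feedback, shares randomness with the receivers, and may be told the current erasure probability. We compare its rate with the capacity of the same channel when the whole mode sequence is known, and take the worst case over mode sequences, with blockage allowed. For one user, retransmission makes this ratio equal to one. Any loss is thus due to the broadcast setting. Our contributions are as follows.

For two users, the best guarantee is exactly $6/7$ of the symmetric capacity. It is attained by choosing between two coding operations with fixed probabilities $3/7$ and $4/7$.

For $K$ users, the best guarantee is a fraction $1/(\ln\ln K+O(1))$. It is attained by running all orders of multi-cast concurrently, with order $j$ receiving a time share roughly proportional to $1/(j\ln j)$. In contrast, coding within each mode can lose a factor of order $\ln K/\ln\ln K$, even with full knowledge of the modes.

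If an unreliable forecast is available, one may time-share between a code designed for the forecast and our scheme. We show that this gives the optimal worst-case trade-off for two users, and an asymptotically optimal one for many users.

**Related work:** The closest work is [1], which gives two-user inner and outer bounds for known modes. The stationary feedback capacity was found in [2] for two users, and in [3], [4] for $K$ symmetric users. Two-user channels with an ergodic state of known law were treated in [5], [6]. Competitive ratios for point-to-point communication over unknown channels were studied by Langberg and Sabag [7], [8], and universal point-to-point coding with feedback in [9]. To our knowledge, the cost of unknown future modes on the BPEC has not been studied.

We borrow several tools. Lemma 1 is a time-resolved form of the permutation bound of [3], [4], and for $K=2$ its per-slot inequality corresponds to [5, Lemmas 1 and 2]. Our two-user operations are the premixing and remedy operations of [5], [6], which go back to [10]. Our $K$-user batch code is a variant of the code in [4], whose phases resemble those of [11]. We also use the classical last-empty-time argument for tandem queues (see [12]), and the notions of consistency and robustness from online algorithms [13], [14].

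**Organization:** Section II defines the problem and Section III states the results. Section IV contains the converses and Section V the schemes. Section VI concludes.

## II. Problem Formulation

**Multi-modal BPEC:** A *profile* is a finite list $\sigma=((\tau_1,\delta_1),\dots,(\tau_M,\delta_M))$ with $\tau_m>0$, $\sum_m\tau_m\le1$, and $\delta_m\in[0,1]$. At blocklength $n$, mode $m$ ends with slot $\lfloor n(\tau_1+\dots+\tau_m)\rfloor$ and has erasure probability $\delta_m$. Any remaining slots are *blocked*, meaning that their erasure probability is $1$. We write $\delta[t]$ for the erasure probability in slot $t$, and $\sigma+(\tau,\delta)$ for the profile obtained by appending a mode. The number of users $K\ge2$ and the profile are fixed as $n\to\infty$.

**Input-output relationship:** The input is $X[t]\in\mathbb F_2$, and receiver $i$ observes $Y_i[t]=S_i[t]X[t]$. The states $S_i[t]$ are Bernoulli$(1-\delta[t])$ and independent across users and slots. We write $S^t$ for all states up to slot $t$.

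**Messages:** User $i$ wants a stream $W_i$ of $n$ uniform bits and decodes as long a prefix as it can. The streams are independent. All nodes share a random variable $\Omega$, independent of the streams and states.

**Encoding:** A scheme $f$ specifies, for every $n$, encoders
$$X[t]=f_{n,t}\big(W_1,\dots,W_K,S^{t-1},\Omega,\delta[1],\dots,\delta[t]\big).$$
It is *blind* if it ignores $\delta[1],\dots,\delta[t]$.

**Decoding:** Receiver $i$ may use $(Y_i^n,S^n,\Omega,\sigma)$. The rate $R_f(\sigma)$ is the supremum of all $R$ such that every user decodes the first $\lfloor nR\rfloor$ bits of its stream with error probability tending to zero.

**Capacity:** Let $C(\sigma)=\sup_fR_f(\sigma)$. Here $f$ may be designed for $\sigma$, and $\Omega$ and the unused message bits may be fixed to their best values. Hence $C(\sigma)$ is the usual per-user symmetric feedback capacity with known modes.

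**Price of unpredictability:** For a family $\mathcal P$ of profiles, a scheme is *$\rho$-robust* if $R_f(\sigma)\ge\rho C(\sigma)$ for all $\sigma\in\mathcal P$. We define
$$\Pi_K(\mathcal P)=\inf\{1/\rho:\ \text{a $\rho$-robust scheme exists}\}.$$

**Forecasts:** A scheme is *$c$-consistent* for a forecast $\hat\sigma\in\mathcal P$ if $R_f(\hat\sigma)\ge c\,C(\hat\sigma)$. Let $\mathcal T_K(\mathcal P)$ be the closure of the set of $(c,\rho)\in[0,1]^2$ such that every forecast admits a scheme that is both $c$-consistent and $\rho$-robust. We omit $\mathcal P$ when it consists of all profiles.

## III. Main Results & Insights

### A. Parameters & Definitions

For $0\le\delta_B\le\delta_A\le1$ with $\delta_B<1$, let $\mathcal P[\delta_B,\delta_A]$ be the family of profiles whose erasure probabilities lie in $[\delta_B,\delta_A]\cup\{1\}$. Set
$$\beta_A=1+\delta_A,\quad \beta_B=1+\delta_B,\quad \theta_A=\frac1{1+\beta_A},\quad\theta_B=\frac1{1+\beta_B},\quad\Delta=\theta_B-\theta_A .$$
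We also write
$$G=\ln K,\qquad L=\ln\ln K,\qquad \beta[t]=1+\delta[t],\qquad p_k[t]=1-\delta[t]^k.$$

### B. Statement of the Main Results

**Theorem 1.** *For the two-user channel of Section II and $\mathcal P=\mathcal P[\delta_B,\delta_A]$,*
$$\Pi_2(\mathcal P)=1+\Delta=1+\frac1{2+\delta_B}-\frac1{2+\delta_A},$$
*and a blind scheme attains this value. Moreover,*
$$\mathcal T_2(\mathcal P)=\Big\{(c,\rho)\in[0,1]^2:\ \rho\le\frac1{1+\Delta},\ \ c+\Delta\rho\le1\Big\}.$$
*In particular, over all profiles $\Pi_2=7/6$.*

**Theorem 2.** *There is an absolute constant $\kappa$ such that, for the channel of Section II, the family of all profiles, and every $K\ge2$,*
$$\ln\ln K-11\ \le\ \Pi_K\ \le\ \ln\ln K+\kappa .$$
*The upper bound is achieved by a blind scheme.*

**Theorem 3.** *In the setting of Theorem 2, $\big(c,\frac{1-c}{L+\kappa}\big)\in\mathcal T_K$ for every $c\in[0,1]$. Conversely, as $K\to\infty$, every $(c,\rho)\in\mathcal T_K$ satisfies*
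$$c+\rho\,\ln\ln K\le1+O\!\left(\frac{\ln L}{L}\right).$$

**Remark 1 (Current versus future modes).** The converses reveal the current mode to the transmitter, and the schemes do not use it. In the worst case, knowing the current mode is therefore worth nothing for two users, and at most an additive constant in $\Pi_K$.

### C. Illustration of the Results

Take $\delta_A=3/4$ and $\delta_B=0$, the erasure probabilities of the main example of [1]. Then $\Delta=3/22$ and the price is $25/22$. Let the weak mode occupy the first $16/23$ of the block, followed either by an erasure-free mode or by blockage. The table gives the fraction of capacity achieved in each case.

| Scheme | Erasure-free mode follows | Blockage follows |
|---|---|---|
| Any scheme achieving capacity in the first case | $1$ | $0$ |
| Intra-modal coding | $19/22$ | $1$ |
| Our blind scheme | $22/25$ | $22/25$ |

The zero is forced by (6) below. A scheme that takes full advantage of the expected mode has rate zero if that mode fails to arrive.

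For two users, most of the inter-modal gain in this example depends on prediction. For many users, a large gain survives without it. Section V-E gives a two-mode profile on which our blind scheme exceeds fully informed intra-modal coding by a factor of at least order $\ln K/(\ln\ln K)^2$.

## IV. Converse Proofs of Theorems 1–3

### A. Information Held by Groups of Users

We track how much a user would know about its message if $k-1$ other users gave it their messages and observations.

**Lemma 1.** *For every scheme, profile, and $n$, there are numbers $a_k[t]$, for $1\le k\le K$ and $0\le t\le n$, with $a_k[0]=0$. They depend on the profile only through $\delta[1],\dots,\delta[t]$, and they satisfy:*

*(a) $0\le a_1[t]\le\dots\le a_K[t]$;*

*(b) $a_k[t]-a_k[t-1]=p_k[t]u_k[t]$, where $u_k[t]\ge0$ and $\sum_ku_k[t]\le1$;*

*(c) $\liminf_n a_1[n]/n\ge R_f(\sigma)$.*

*Proof.* For a permutation $\pi$ of the users, put $U_k=\{\pi(1),\dots,\pi(k)\}$. Let $a_k[t]$ be the average over $\pi$ of
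$$I\big(W_{\pi(k)};Y^t_{U_k}\,\big|\,W_{U_{k-1}},S^t,\Omega\big).$$
By independence of the messages, $a_k[t]$ is also the average of $I(W_i;Y_i^t,Y_U^t,W_U\mid S^t,\Omega)$ over all $i\notin U$ with $|U|=k-1$. This quantity is nondecreasing in $U$, which proves (a).

The state in slot $t$ is independent of the messages, $\Omega$, and $S^{t-1}$. Some user in $U_k$ receives $X[t]$ with probability $p_k[t]$. By the chain rule, the increment for a fixed $\pi$ is therefore $p_k[t]$ times
$$I\big(W_{\pi(k)};X[t]\,\big|\,Y^{t-1}_{U_k},W_{U_{k-1}},S^{t-1},\Omega\big)\le E_{k-1}-E_k,$$
where $E_k=H(X[t]\mid Y_{U_k}^{t-1},W_{U_k},S^{t-1},\Omega)$. The inequality holds because conditioning reduces entropy. These bounds sum to at most $E_0\le1$, and averaging over $\pi$ proves (b). Fano's inequality gives (c). ∎

Each converse below uses finitely many profiles. We pass to a subsequence of blocklengths along which $a_k(\sigma)=\lim a_k[n]/n$ exists for all of them. Then
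$$R_f(\sigma)\le a_1(\sigma)\le\dots\le a_K(\sigma). \tag{1}$$
Let $\sigma'=\sigma+(\tau,\delta)$ with $\delta<1$. The two profiles agree until $\sigma$ ends, and under $\sigma$ the numbers $a_k[t]$ stay constant afterwards. Hence $d_k=a_k(\sigma')-a_k(\sigma)$ satisfies
$$d_k\ge0,\qquad\sum_{k=1}^K\frac{d_k}{1-\delta^k}\le\tau. \tag{2}$$
For the empty profile, all $a_k$ are zero.

### B. Outer-Bounds on the Capacity

Our schemes will be compared with the following bounds. Let $h_k=\sum_{l=k}^K1/l$ and
$$\Gamma_n=\min_{K\ge k[1]\ge\dots\ge k[n]\ge1}\ \sum_{t=1}^n\frac{p_{k[t]}[t]}{k[t]\,h_{k[t]}}. \tag{3}$$
For two users, let $\lambda=\theta_A+\theta_B\Delta$ and
$$\Gamma_n'=\min_{0\le s\le n}\Big\{\sum_{t\le s}p_1[t]\max\{1-\lambda,\lambda\beta[t]\}+(1-\theta_A)\sum_{t>s}p_1[t]\Big\}. \tag{4}$$

**Lemma 2.** *Every profile satisfies $C(\sigma)\le\liminf_n\Gamma_n/n$. If $K=2$ and $\sigma\in\mathcal P[\delta_B,\delta_A]$, then also $C(\sigma)\le\liminf_n\Gamma'_n/n$.*

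*Proof.* Fix a scheme and define
$$\Phi_k[t]=\frac1{h_k}\sum_{l\ge k}\frac{a_l[t]}l.$$
By Lemma 1(a), this weighted average is at least $a_1[t]$ and is nondecreasing in $k$. Since $p_l[t]/l$ is nonincreasing in $l$, Lemma 1(b) gives $\Phi_k[t]-\Phi_k[t-1]\le p_k[t]/(kh_k)$. Along a nonincreasing sequence $k[t]$, with $k[0]=K$, we thus have
$$\Phi_{k[t]}[t]\le\Phi_{k[t-1]}[t-1]+\frac{p_{k[t]}[t]}{k[t]h_{k[t]}}.$$
Summing gives $a_1[n]\le\Gamma_n$.

For $K=2$, put $\Psi_w=(1-w)a_1+wa_2$ for $w\in[0,1]$. This is nondecreasing in $w$, and its increment in slot $t$ is at most $p_1[t]\max\{1-w,w\beta[t]\}$. For $w=\theta_A$, this bound equals $(1-\theta_A)p_1[t]$, because $\beta[t]\le\beta_A$ in unblocked slots. Since $\lambda\ge\theta_A$, for every $s$,
$$a_1[n]\le\Psi_{\theta_A}[n]\le\Psi_\lambda[s]+(1-\theta_A)\sum_{t>s}p_1[t].$$
Hence $a_1[n]\le\Gamma'_n$. Lemma 1(c) completes the proof. ∎

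### C. Converse of Theorem 1

First suppose $\delta_A<1$. Choose $\eta\in(0,1)$ and $v$ such that
$$v=\eta(1-\delta_A^2)=(1-\eta)(1-\delta_B).$$
Let $\sigma_A=((\eta,\delta_A))$ and $\sigma_{AB}=\sigma_A+(1-\eta,\delta_B)$. Section V-A shows that
$$C(\sigma_A)\ge\theta_Av,\qquad C(\sigma_{AB})\ge v. \tag{5}$$

Write $a_k=a_k(\sigma_A)$ and $d_k=a_k(\sigma_{AB})-a_k$. Applying (2) to each mode gives
$$\beta_Aa_1+a_2\le v,\qquad\beta_Bd_1+d_2\le\beta_Bv.$$
By (1),
$$(1+\beta_B)R_f(\sigma_{AB})\le\beta_B(a_1+d_1)+(a_2+d_2)\le(1+\beta_B)v-(\beta_A-\beta_B)a_1 .$$
Since $a_1\ge R_f(\sigma_A)$ and $\theta_A\theta_B(\beta_A-\beta_B)=\Delta$, every scheme satisfies
$$\frac{R_f(\sigma_{AB})}{v}+\Delta\,\frac{R_f(\sigma_A)}{\theta_Av}\le1. \tag{6}$$
Together with (5), this gives $(1+\Delta)\rho\le1$ for every $\rho$-robust scheme. With the forecast $\sigma_{AB}$, it gives $c+\Delta\rho\le1$.

If $\delta_A=1$, apply the result to the subfamilies $\mathcal P[\delta_B,\delta]$ and let $\delta\uparrow1$. ∎

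### D. Converse of Theorem 2

A robust scheme must be prepared for a strong mode of any length. We show that this forces it to maintain $a_k$ at many scales of $k$, and then add up the cost.

Put $x_0=10^4$. If $G/2<x_0$, then $L<10$ and there is nothing to prove. Assume $G/2\ge x_0$.

**Accounting:** Define the *weight* of a profile by $b(\sigma)=\sum_m\tau_m(1-\delta_m)$. For $\sigma'=\sigma+(\tau,1-\varepsilon)$, inequality (2) and $1-(1-\varepsilon)^k\le\min\{k\varepsilon,1\}$ give the first bound below. Summing it over modes gives the second.
$$\sum_k\max\{1/k,\varepsilon\}\,d_k\le b(\sigma')-b(\sigma),\qquad\sum_k\frac{a_k(\sigma)}k\le b(\sigma). \tag{7}$$
For $0\le x\le G$, let $k(x)=\lfloor Ke^{-x}\rfloor\ge Ke^{-x}/2$. The function $y\mapsto a_{k(y)}(\sigma)$ is nonincreasing. Thus, for integers $0\le x\le G/2$,
$$\sum_{y=x+1}^{\lfloor G/2\rfloor}a_{k(y)}(\sigma)\le\int_1^{Ke^{-x}}a_{\lfloor w\rfloor}(\sigma)\frac{dw}w\le\sum_{k\le k(x)}\frac{a_k(\sigma)}k. \tag{8}$$
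For integers $x_0\le x\le G/2$, integral comparison also gives
$$\sum_{y=x+1}^{\lfloor G/2\rfloor}\big(y^{-1}-y^{-3/2}\big)\ge\ln\frac{G}{2(x+1)}-\frac2{\sqrt x}\ge L-\ln x-1. \tag{9}$$

**The informed transmitter:** Section V-B defines a relation "$\sigma$ *lifts* $v$ to $z$" for $0<v\le1$ and $z\ge0$. Informally, it means that during $\sigma$, messages of rate $v$ can be reduced to multi-cast tasks that each involve at least $e^z$ users. We need only the following properties, proved there. All extensions are assumed to have total duration at most one.

**Lemma 3.**

*(a) The empty profile lifts every $v$ to $0$. If $\sigma$ lifts $v$ to $z$, then $\sigma$ and its extensions lift every $v'\le v$ to every $z'\le z$.*

*(b) Suppose $\sigma$ lifts $v$ to $z'$. If $z\ge z'$, $K\varepsilon\le e^{z'}$, and $\varepsilon\tau\ge v(z-z'+4)$, then $\sigma+(\tau,1-\varepsilon)$ lifts $v$ to $z$.*

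*(c) If $\sigma$ lifts $v$ to $z$, then $C\big(\sigma+(vKe^{-z},0)\big)\ge v$.*

Call $\sigma$ *$x$-efficient* if it lifts $b(\sigma)/(z+\ln x)$ to $z$ for every real $z\ge x$. An $x$-efficient profile is $y$-efficient for all $y\ge x$. For small $b_0>0$, the profile
$$\sigma_0=\big((Kb_0,\,1-1/K)\big)$$
has weight $b_0$ and lifts $b_0/(z+4)$ to every $z\ge0$. It is therefore $x_0$-efficient.

**The test profiles:** Let $\sigma$ be $x$-efficient, where $x\in[x_0,G/2]$ is an integer. Put
$$v=\frac{b(\sigma)}{x+5\ln x},\qquad\varepsilon=\frac{x^4e^x}K\le1 .$$
Then $\sigma$ lifts $v$ to $x+4\ln x$. Define two continuations:
$$\sigma^{\rm end}=\sigma+(v/\varepsilon,\,0),\qquad\sigma^{\rm next}=\sigma+(\tau,1-\varepsilon),$$
where $\tau>0$ is chosen so that $b(\sigma^{\rm next})=v(x^2+2\ln x)$.

Lemma 3(c) gives $C(\sigma^{\rm end})\ge v$. By (2), the erasure-free mode adds at most $v/\varepsilon$ to $\sum_ka_k$. Hence, by (1),
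$$R_f(\sigma^{\rm end})\le\frac1{k(x)}\sum_{k\le k(x)}a_k(\sigma^{\rm end})\le a_{k(x)}(\sigma)+2vx^{-4}. \tag{10}$$

The profile $\sigma^{\rm next}$ is $x^2$-efficient. To see this, fix $z\ge x^2$ and set
$$v'=\frac{b(\sigma^{\rm next})}{z+2\ln x}\le v,\qquad z'=\frac{b(\sigma)}{v'}-\ln x\ge x+4\ln x .$$
By efficiency, $\sigma$ lifts $v'$ to $z'$. If $z'\ge z$, we are done. Otherwise Lemma 3(b) applies, because $K\varepsilon\le e^{z'}$ and
$$\varepsilon\tau=v'(z-z'+\ln x)\ge v'(z-z'+4).$$

Call the pairs $(\sigma_0,x)$, with integer $x\in[x_0,G/2]$, *admissible*. Whenever $(\sigma,x)$ is admissible and $x<L$, also call $(\sigma^{\rm next},y)$ admissible for every integer $y\in[x^2,G/2]$. This range is nonempty, since $x_0\le x<L$ implies $x^2<L^2\le G/2$.

There are finitely many admissible pairs, and all durations are proportional to $b_0$. Choose $b_0$ so that all these profiles and their continuations have duration at most one.

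**Lemma 4.** *Let $f$ be $\rho$-robust and let $(\sigma,x)$ be admissible. Suppose either that $\rho\ge1/L$, or that $\rho\ge1/L^2$ and $x\ge L$. Then*
$$a_{k(x)}(\sigma)\ge\rho\,b(\sigma)\big(x^{-1}-x^{-3/2}\big).$$

*Proof.* Since $2+5\ln x\le\sqrt x$ for $x\ge x_0$, it suffices to prove
$$a_{k(x)}(\sigma)\ge\rho v(1-2/x). \tag{11}$$
If $x\ge L$, then $1/\rho\le x^2$. Robustness and (10) give $a_{k(x)}(\sigma)\ge\rho v-2vx^{-4}$, which implies (11).

For $x<L$ and $\rho\ge1/L$, we use downward induction on $x$. Write $\sigma'=\sigma^{\rm next}$, $b'=b(\sigma')$, $k'=k(x^2)$, and $d_k=a_k(\sigma')-a_k(\sigma)$. The induction hypothesis applies to all pairs $(\sigma',y)$ with integer $y\in[x^2,G/2]$. With (8) and (9), it yields
$$a_{k'}(\sigma')\ge\rho b'(x^{-2}-x^{-3}),\qquad\sum_{k\le k'}\frac{a_k(\sigma')}k\ge\rho b'(L-2\ln x-1). \tag{12}$$
On the other hand, (7) gives
$$\sum_{k\le k'}\frac{a_k(\sigma')}k+\varepsilon\sum_{k>k'}d_k\le b'\le\rho b'L .$$
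Subtracting, we obtain
$$\varepsilon\sum_{k>k'}d_k\le\rho b'(2\ln x+1).$$
For $k'<k\le k(x)$, monotonicity gives $d_k\ge a_{k'}(\sigma')-a_{k(x)}(\sigma)$. There are at least $Ke^{-x}/3=x^4/(3\varepsilon)$ such indices, and all $d_k$ are nonnegative. Therefore
$$a_{k'}(\sigma')-a_{k(x)}(\sigma)\le3\rho b'(2\ln x+1)x^{-4}\le\rho b'x^{-3}.$$
The first bound in (12) and $b'\ge vx^2$ now give (11). ∎

If $\rho<1/L$, then $1/\rho>L$. Otherwise, apply Lemma 4 to $\sigma_0$ and use (7)–(9) to get
$$b_0\ge\rho b_0(L-\ln x_0-1).$$
In both cases $1/\rho\ge L-11$. ∎

### E. Converse of Theorem 3

Let $K$ be large enough that $L\ge x_0$, and put $x=\lceil L\rceil$. Take as forecast the continuation $\sigma^{\rm end}$ of the pair $(\sigma_0,x)$. Let $f$ be $c$-consistent and $\rho$-robust.

If $\rho<1/L^2$, then $c+\rho L\le1+1/L$. Otherwise, Lemma 4 applies to $(\sigma_0,y)$ for $x<y\le G/2$. For $1\le y\le x$, consistency and (10) give
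$$a_{k(y)}(\sigma_0)\ge a_{k(x)}(\sigma_0)\ge\frac{b_0(c-2x^{-4})}{x+5\ln x}.$$
Summing over $y$ and using (7)–(9), we obtain
$$1\ge\frac{x\,(c-2x^{-4})}{x+5\ln x}+\rho(L-\ln x-1).$$
Both $x/(x+5\ln x)$ and $(L-\ln x-1)/L$ equal $1-O(\ln L/L)$, which proves the claim. ∎

## V. Achievability of the Bounds in Theorems 1–3

Put $\mu=n^{2/3}$. Constants in $O(\mu)$ may depend on $K$ and other fixed parameters. We use two standard facts.

First, each counter below is a sum over slots of terms in $[0,1]$, and there are $O(n)$ counters. By Azuma's inequality and a union bound, with probability tending to one, every counter stays within $\mu$ of the sum of its conditional means at all times. We work on this event.

Second, $m+\lceil\mu\rceil$ independent uniform binary linear equations determine $m$ unknown bits except with probability at most $2^{-\mu}$. All random choices come from $\Omega$, and our scheduling never depends on the coding coefficients. This fact therefore applies conditionally on the schedule and the erasures.

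### A. The Two-User Scheme

**Mixing:** Send $W_1[\ell]\oplus W_2[\ell]$ for the first index $\ell$ not yet stored. If some user receives it, store $\ell$ together with a *remedy bit*. The remedy bit is $W_2[\ell]$ if only user 1 received the sum, and $W_1[\ell]$ otherwise. Once both users learn the remedy bit, each can recover its own bit.

**Multi-casting:** Group the remedy bits, in order, into batches of size $N=\lceil n^{3/4}\rceil$. Send a uniform random linear combination of the oldest full unfinished batch. A batch finishes when both users have received at least $N+\lceil\mu\rceil$ combinations.

Let $M[t]$ count the indices stored by time $t$, and let $D[t]$ count those in finished batches. Both users can decode a prefix of length $D[t]$. The sum of $p_1$ over the slots of a finished batch is $N+O(\mu)$, and it is at most $N+O(\mu)$ for an unfinished one. There are $O(n^{1/4})$ batches. Thus, uniformly in $t$,
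$$M[t]=\sum_{\substack{t'\le t\\ \text{mixing}}}p_2[t']+o(n),\qquad D[t]=\sum_{\substack{t'\le t\\ \text{multi-casting}}}p_1[t']+o(n). \tag{13}$$

**Proof of (5):** On $\sigma_{AB}$, mix during the first mode and multi-cast during the second. Each operation supports rate $v$. On $\sigma_A$, mix during the first $\theta_A$ fraction of the mode and multi-cast during the rest. The operations support rates $\theta_Av$ and $(1-\theta_A)\eta(1-\delta_A)=\theta_Av$, respectively. ∎

**The blind rule:** In each slot, toss a coin that shows heads with probability
$$\xi=\frac{1-\theta_A}{1+\Delta},\qquad\text{so that}\qquad1-\xi=\frac{\theta_B}{1+\Delta}.$$
Multi-cast if the coin shows heads and a full unfinished batch exists. Otherwise mix. For $[\delta_B,\delta_A]=[0,1]$, we have $\xi=4/7$.

**Analysis:** Let $s\in\{0,\dots,n\}$ be the last time at which $M[s]-D[s]<N$. From slot $s+2$ on, a batch is always available. Hence
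$$D[n]-D[s]\ge\frac{1-\theta_A}{1+\Delta}\sum_{t>s}p_1[t]-o(n). \tag{14}$$
Since $M[s]=D[s]+o(n)$, we may write
$$D[s]=(1-\theta_B)D[s]+\theta_BM[s]+o(n).$$
By (13), a slot showing tails contributes $\theta_Bp_2[t]$ to this weighted sum. A slot showing heads contributes at least $(1-\theta_B)p_1[t]$, whichever operation is performed, because $\theta_Bp_2[t]\ge(1-\theta_B)p_1[t]$. Therefore
$$D[s]\ge\sum_{t\le s}p_1[t]\,\varphi(\beta[t])-o(n),\qquad\varphi(\beta)=\xi(1-\theta_B)+(1-\xi)\theta_B\beta. \tag{15}$$
The function $\varphi(\beta)$ is increasing and $\varphi(\beta)/\beta$ is decreasing. For $\beta\in[\beta_B,\beta_A]$, it follows that
$$\varphi(\beta)\ge\varphi(\beta_B)=1-\theta_B=\frac{1-\lambda}{1+\Delta},$$
$$\frac{\varphi(\beta)}\beta\ge\frac{\varphi(\beta_A)}{\beta_A}=\frac{\theta_A(1-\theta_B)+\theta_B^2}{1+\Delta}=\frac\lambda{1+\Delta}.$$
Blocked slots contribute nothing to either side. Comparing (14) and (15) with (4) gives
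$$D[n]\ge\frac{\Gamma_n'}{1+\Delta}-o(n). \tag{16}$$
By Lemma 2, the scheme is $1/(1+\Delta)$-robust. ∎

### B. A Batch Code for $K$ Users

**Setup:** A batch consists of $N\le n$ bits per user. For each nonempty set $U$ of users, it has a *pool* $P_U$ of bits. Initially $P_{\{i\}}$ holds the bits of user $i$, marked as missing at $i$, and all other pools are empty.

The batch passes through *levels* $j=1,\dots,K$. At the start of level $j$, set
$$Z_j=\lceil\mu\rceil+\max_{|U|=j,\ i\in U}\#\{\text{entries of $P_U$ missing at $i$}\}.$$
In each slot given to the batch at level $j$:

1. Choose a uniformly random $j$-set $U$, and send a uniform random linear combination $X$ of the entries of $P_U$. Let $V$ be the set of users receiving it.
2. If $V\not\subseteq U$, append $X$ to $P_{U\cup V}$ and mark it as missing at the users in $U\setminus V$.
3. For each $i\in U$, give the pair $(i,U)$ one point if $i\in V$ or $V\not\subseteq U$.

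The level ends as soon as every pair $(i,U)$ with $i\in U$ and $|U|=j$ has at least $Z_j$ points. Note that $P_U$ does not change once level $|U|$ has begun.

**Decoding:** After level $K$, user $i$ recovers all pools $P_U$ with $i\in U$, by downward induction on $|U|$. Each point of $(i,U)$ supplies a random equation in $P_U$. The user either received this equation directly or recovered it from the larger pool $P_{U\cup V}$. The entries not missing at $i$ were received directly. There are thus at least $\lceil\mu\rceil$ more equations than unknowns.

The next lemma bounds the channel resources that a batch can consume in a range of levels, however the modes vary.

**Lemma 5.** *Fix real numbers $1\le m\le m'$. At any time, let $T$ be the set of slots that a batch has used at levels $j\in[m,m')$. Put $Q=N\big(\ln(m'/m)+4\big)$. Then:*

*(a) for each $1\le k\le K$,*
$$\sum_{t\in T}\frac{p_k[t]}k\le\Big(1+\frac K{km}\Big)Q+O(\mu);$$

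*(b) the sum of $p_1[t]$ over the slots $t\in T$ with $Kp_1[t]\le m$ is at most $Q+O(\mu)$;*

*(c) the batch uses at most $NK/m+O(\mu)$ erasure-free slots at levels $j\ge m$.*

*Proof.* **Flow balance.** For a level-$j$ slot $t$, consider a uniform $j$-set $U$, a uniform $i\in U$, and an independent reception set $V$ with the law of that slot. Put $J=\infty$ if $i\in V$, and $J=|U\cup V|$ otherwise. For $l>j$, including $l=\infty$, define
$$\phi(j,l)=\sum_{t\text{ used at level }j}\frac jK\,\mathbb P_t(J=l).$$
Let $\mathrm{out}_j=\sum_{l>j}\phi(j,l)$. Let $\mathrm{in}_1=N$, and let $\mathrm{in}_l=\sum_{j<l}\phi(j,l)$ for $2\le l\le K$.

By symmetry among users and concentration, each pair $(i,U)$ with $|U|=j$ has $\mathrm{out}_j/\binom{K-1}{j-1}+O(\mu)$ points. It has $\mathrm{in}_j/\binom{K-1}{j-1}+O(\mu)$ missing entries. During level $j$ and at its end, some pair has at most $Z_j$ points. Hence
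$$\mathrm{out}_j\le\mathrm{in}_j+O(\mu),$$
and this holds trivially for levels not yet begun.

Let $g$ be a nondecreasing real function on $\{1,\dots,K,\infty\}$. Multiply the last inequality by $g(\infty)-g(j)$ and sum over $j$. Rearranging gives
$$\sum_{j<l}\phi(j,l)\big(g(l)-g(j)\big)\le N\big(g(\infty)-g(1)\big)+O(\mu). \tag{17}$$
Taking $g$ to be the indicator of $\infty$ proves (c), because each erasure-free slot at level $j\ge m$ contributes $j/K\ge m/K$.

**Progress per slot.** Now take
$$g(j)=\begin{cases}-2,&j<m,\\[2pt] \displaystyle\sum_{\lceil m\rceil\le w<j}\frac1w-\frac{2m}j,&m\le j<m',\\[2pt] 2+\ln(m'/m),&j\ge m'\text{ or }j=\infty.\end{cases}$$
The harmonic sum is at most $1+\ln(m'/m)$. Thus $g$ is nondecreasing, and the right side of (17) is at most $Q+O(\mu)$.

Fix a level $j\in[m,m')$. Put $\chi(j)=0$, $\chi(\infty)=1$, and $\chi(l)=(l-j)/(l-1)$ for $j<l\le K$. Then
$$g(l)-g(j)\ge(1+m/j)\,\chi(l). \tag{18}$$
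For $j<l<m'$, this follows from $\sum_{w=j}^{l-1}1/w\ge\chi(l)$ and $2/l\ge1/(l-1)$. For $l\ge m'$, the left side is at least $1+2m/j$.

Condition on $|V|=r\ge1$. With probability $r/K$, we have $J=\infty$. Otherwise $J-j$ has mean $r(K-j)/(K-1)$, and $J-1\le j+r-1$. Consequently,
$$\begin{aligned}\mathbb E[\chi(J)\mid r]&\ge\frac rK+\frac{K-r}K\cdot\frac{r(K-j)}{(K-1)(j+r-1)}\\&=\frac r{j+r-1}\Big(1+\frac{(j-1)(r-1)}{K(K-1)}\Big)\ \ge\ \frac r{j+r-1}.\end{aligned}$$
Write $j_t$ for the level in slot $t$. Inequalities (17) and (18) now give
$$\sum_{t\in T}\Big(1+\frac m{j_t}\Big)\psi_t\le Q+O(\mu),\qquad\psi_t=\mathbb E_t\Big[\frac{j_t\,r}{K(j_t+r-1)}\Big], \tag{19}$$
where the fraction is read as zero when $r=0$.

For (a), a union bound conditional on $r$ gives $p_k[t]/k\le\mathbb E_t\min\{r/K,1/k\}$. For $r\ge1$ and $j\ge m$,
$$\frac{K(j+r-1)}{jr}\le\frac Kr+\frac Km\le\Big(1+\frac K{km}\Big)\max\{K/r,\,k\}.$$
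Thus $p_k[t]/k\le(1+K/(km))\psi_t$, and (a) follows from (19).

For (b), put $\varepsilon=p_1[t]$ and let $r'\sim\mathrm{Bin}(K-1,\varepsilon)$. Since $r\sim\mathrm{Bin}(K,\varepsilon)$, size-biasing and Jensen's inequality give
$$\psi_t=j_t\varepsilon\,\mathbb E\frac1{j_t+r'}\ge\frac{j_t\varepsilon}{j_t+K\varepsilon}.$$
If $K\varepsilon\le m$, this is at least $\varepsilon/(1+m/j_t)$, and (b) follows from (19). ∎

**Proof of Lemma 3:** Give every slot to a single batch. We say that $\sigma$ *lifts $v$ to $z$* if, for every $0<v'<v$, a batch of size $\lfloor v'n\rfloor$ completes all levels $j<e^z$ by the end of $\sigma$, with probability tending to one. Part (a) is immediate.

For (b), suppose that all levels below $e^{z'}$ are complete when the new mode begins, but some level below $e^z$ is incomplete when it ends. Every slot of the new mode was then used at a level in $[e^{z'},e^z)$. Lemma 5(b) gives
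$$\varepsilon\tau n\le v'n(z-z'+4)+o(n),$$
which is impossible for large $n$.

For (c), if the batch is unfinished after the erasure-free mode, Lemma 5(c) gives $vKe^{-z}n\le v'Ke^{-z}n+o(n)$. This is again impossible. The batch therefore finishes and is decoded. ∎

### C. The Blind $K$-User Scheme

Time division with retransmission achieves rate $b(\sigma)/K\ge C(\sigma)/K$. This covers $K<e^4$, so assume $K\ge e^4$.

**Classes:** Let $q^*=\lfloor\sqrt G\rfloor$ and $m_q=e^{q^2}$. For $0\le q\le q^*$, class $q$ consists of the levels in $[m_q,m_{q+1})$. Set
$$k_q=\lceil Ke^{q-q^2}\rceil\quad(2\le q\le q^*),\qquad k_0=k_1=k_2,$$
so that $k_q$ is nonincreasing. Define
$$\lambda_q=\Big(1+\frac K{k_qm_q}\Big)\frac{2q+5}{h_{k_q}},\qquad\Lambda=\sum_{q=0}^{q^*}\lambda_q .$$
For $q\ge2$, we have $K/(k_qm_q)\le e^{-q}$ and $h_{k_q}\ge\ln(K/k_q)\ge q^2-q-1$. Thus $\lambda_q\le2/q+O(q^{-2})$. The numbers $\lambda_0$ and $\lambda_1$ are bounded by absolute constants. Therefore
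$$\Lambda\le2\ln q^*+O(1)\le\ln\ln K+\kappa \tag{20}$$
for an absolute constant $\kappa$.

**The blind rule:** Cut the streams into batches of size $N=\lceil n^{3/4}\rceil$. The batches pass through the classes in order, first come first served. Each slot is assigned independently to class $q$ with probability $\lambda_q/\Lambda$. It is used by the oldest batch in that class, or left idle if there is none. Batches finish in order, so the decoded bits form a prefix. Class $0$ never runs out of batches for large $n$, since level $1$ takes at least $KN$ slots per batch.

**Analysis:** Put $\gamma_q[t]=p_{k_q}[t]/(k_qh_{k_q})\le1$. By Lemma 5(a), the sum of $\gamma_q[t]$ over the slots that one batch uses in class $q$ is at most $\lambda_qN+O(\mu)$.

Let $F_q[t]$ be the number of batches that have left class $q$ by time $t$. Set $t_{q^*+1}=n$ and $t_0=0$. For $q=q^*,\dots,1$, let $t_q$ be the last time $t\le t_{q+1}$ at which $F_{q-1}[t]=F_q[t]$. Such a time exists because $t=0$ qualifies.

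Class $q$ has a batch available in every slot of $(t_q,t_{q+1}]$, except possibly the first. At most $F_q[t_{q+1}]-F_q[t_q]+1$ batches use the slots assigned to it in this interval. Concentration of the slot assignments gives
$$\frac{\lambda_q}\Lambda\sum_{t_q<t\le t_{q+1}}\gamma_q[t]-O(\mu)\le\big(F_q[t_{q+1}]-F_q[t_q]+1\big)\big(\lambda_qN+O(\mu)\big).$$
Divide by $\lambda_q$ and sum over $q$. The differences telescope to $F_{q^*}[n]$, because $F_q[t_q]=F_{q-1}[t_q]$. There are $O(n^{1/4})$ batches, so the errors total $O(n^{11/12})$.

The sequence defined by $k[t]=k_q$ on $(t_q,t_{q+1}]$ is nonincreasing, so it is admissible in (3). Hence
$$N\,F_{q^*}[n]\ge\frac{\Gamma_n}\Lambda-o(n). \tag{21}$$
By Lemma 2, the scheme is $1/\Lambda$-robust. With (20), this completes the proof of Theorem 2. ∎

### D. Using a Forecast

Let $\rho_0=1/(1+\Delta)$ for Theorem 1, and $\rho_0=1/(L+\kappa)$ for Theorem 3. Fix a forecast $\hat\sigma$ and $\alpha\in(0,1)$. Take a code of blocklength $\lfloor\alpha n\rfloor$ designed for $\hat\sigma$, with rate arbitrarily close to $C(\hat\sigma)$.

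Within each forecast mode, including any blocked tail, reserve evenly spaced slots for this code, exactly as many as it needs. Run the blind scheme in the other slots, starting from the beginning of each stream.

Every interval of $\ell$ slots contains $(1-\alpha)\ell+O(1)$ unreserved slots. The summands in (3) and (4) are piecewise constant, with a number of pieces bounded independently of $n$. Restricting them to unreserved slots therefore multiplies both minima by $1-\alpha$, up to $O(1)$. The proofs of (16) and (21) apply unchanged to this subsequence, and time division scales in the same way. The combined scheme is thus $(1-\alpha)\rho_0$-robust.

Let the reserved code carry the segment of each stream that begins slightly before position $(1-\alpha)\rho_0C(\hat\sigma)n$. If the forecast is correct, this segment extends the prefix delivered by the blind scheme. Taking closures, the pairs
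$$(c,\rho)=\big(\alpha+(1-\alpha)\rho_0,\ (1-\alpha)\rho_0\big),\qquad0\le\alpha\le1,$$
belong to the trade-off region, as do all smaller pairs. For two users, they trace the boundary $c+\Delta\rho=1$. For $K$ users, they dominate the pairs in Theorem 3. This completes the proofs of Theorems 1 and 3. ∎

### E. Further Discussion

**Comparison with intra-modal coding:** By (1) and (2), a single mode $(\tau,\delta)$ supports rate at most $\tau/\sum_k(1-\delta^k)^{-1}$, and this rate is achievable [2]–[4]. On $\sigma_{AB}$, the two single-mode rates add up to $(1-\Delta)v$. This gives the entry $19/22$ in Section III-C.

For $K\ge3$, the profile $\sigma_0$ lifts $v=b_0/(L+4)$ to $L$. Hence $\sigma_0+(vK/G,0)$ has capacity at least $v$. Intra-modal coding on this profile achieves at most
$$\frac{b_0}{G}+\frac vG=\frac{v(L+5)}G.$$
Our blind scheme achieves at least $v/(L+\kappa)$, which is larger by a factor of order $G/L^2$.

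**Transient modes:** The proofs of (16) and (21) do not require the modes to be long. Changing $o(n)$ of the erasure probabilities affects their estimates only by $o(n)$. The guarantees therefore also hold with the transient modes of [1].

**Remaining questions:** We have not optimized the constants in Theorem 2. They dominate $\ln\ln K$ at practical values of $K$, and the exact price for each $K\ge3$ remains open. Our results also do not cover unequal rates, users with different statistics, or the exact price for families that exclude blockage.

## VI. Conclusion

We measured the value of knowing the future modes of a broadcast erasure channel with feedback. For statistically identical users with equal rates and possible blockage, its worst-case value is a factor of $7/6$ for two users and $\ln\ln K+O(1)$ for $K$ users. Fixed random schedules achieve these factors without any mode information. When a forecast is available, time-sharing gives the best worst-case balance between using it and guarding against its failure, exactly for two users and asymptotically for many.

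## References

[1] A. Vahid and S.-C. Lin, "Capacity results for non-ergodic multi-modal broadcast channels with controllable statistics," arXiv:2405.18497, 2024.

[2] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback – capacity and algorithms," in *Proc. NetCod*, 2009.

[3] C.-C. Wang, "On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2012.

[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback – capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[5] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," *IEEE Trans. Inf. Theory*, 2018; arXiv:1612.01487.

[6] W.-C. Kuo and C.-C. Wang, "Robust and optimal opportunistic scheduling for downlink two-flow network coding with varying channel quality and rate adaptation," *IEEE/ACM Trans. Netw.*, 2017.

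[7] M. Langberg and O. Sabag, "Competitive channel-capacity," arXiv:2306.07814, 2023.

[8] M. Langberg and O. Sabag, "Competitive analysis of arbitrary varying channels," arXiv:2407.02949, 2024.

[9] Y. Lomnitz and M. Feder, "Universal communication over arbitrarily varying channels," arXiv:1102.0710, 2011.

[10] D. Traskov, N. Ratnakar, D. S. Lun, R. Koetter, and M. Médard, "Network coding for multiple unicasts: An approach based on linear optimization," in *Proc. IEEE ISIT*, 2006.

[11] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[12] M. Draief, J. Mairesse, and N. O'Connell, "Queues, stores, and tableaux," arXiv:0707.4104.

[13] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," in *Proc. ICML*, 2018.

[14] M. Purohit, Z. Svitkina, and R. Kumar, "Improving online algorithms via ML predictions," in *Proc. NeurIPS*, 2018.
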